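# Three neurons suffice: the optimal balance of depth and width for transport in neural ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU neural ODE of width $p$ is known to carry a density on $\mathbb R^d$ to within Wasserstein distance $\varepsilon$ of the uniform one with $L=O(1+(p\varepsilon^d)^{-1})$ switches of its weights. This bound suggests that depth and width are exchangeable. We determine the optimal order of $L$ at every width and find a threshold instead. For $d\ge2$, the depth $L+1$ needed to connect arbitrary densities on the unit cube is of order $\varepsilon^{-d}$ if $p\le2$. If $p\ge3$, it is of order $\lceil d/p\rceil$, with absolute constants and no dependence on $\varepsilon$. The latter depth also suffices in total variation and, from a Gaussian, in relative entropy.

Three neurons also approximate every orientation-preserving diffeomorphism in $C^1$ on bounded sets, with a number of switches independent of the accuracy. No auxiliary coordinates are used, and the size of the weights is unrestricted.

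**Keywords:** Neural ODEs, Depth, Width, Transport equation, Normalizing flows, O-minimality

## 1. Introduction

A residual network updates a state in $\mathbb R^d$ through $\mathbf x_{k+1}=\mathbf x_k+W_k\boldsymbol\sigma(A_k\mathbf x_k+\mathbf b_k)$. Its continuous counterpart [6, 9] is the neural ODE

$$\dot{\mathbf x}=W(t)\boldsymbol\sigma(A(t)\mathbf x+\mathbf b(t))=\sum_{i=1}^p\mathbf w_i(t)\,\sigma(\mathbf a_i(t)\cdot\mathbf x+b_i(t)),\qquad t\in(0,T),\tag{1.1}$$

where $\sigma(z)=\max\{z,0\}$. The control $(W,A,\mathbf b)$ is a step function with $L$ discontinuities, or *switches*. The *width* is $p$, the *depth* is $L+1$, and the *complexity* is the number of parameters, $\kappa=(L+1)p(2d+1)$. A density carried by the flow solves the neural transport equation

$$\partial_t\rho+\operatorname{div}\big(\rho\,W\boldsymbol\sigma(A\mathbf x+\mathbf b)\big)=0,\qquad\rho(0)=\rho_0.\tag{1.2}$$

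Approximate controllability of (1.2) holds in Wasserstein distance [17], in total variation [18] and, under a tail condition, in relative entropy [3]. General criteria are given in [2]. Álvarez-López, Hadj Slimane and Zuazua [1] asked how depth and width share the work. They interpolate $N$ pairs of points with $L=O(1+N/p)$, and reach the uniform density in $W_1$ with

$$L=O\big(1+(p\varepsilon^d)^{-1}\big).\tag{1.3}$$

Exact interpolation of points without switches was later obtained in [14]. Geshkovski and Ruiz-Balet [10] use one neuron to approximate a diffeomorphism in $L^q$ and its pushforward in total variation, with $O(\varepsilon^{-2})$ switches for sufficiently regular maps. They leave open how width could improve the worst-case bounds [10, Remark 1.5]. In [16] the number of autonomous flows is bounded, but their vector fields are not of fixed size. In these approximation results, the size of the model grows as $\varepsilon\to0$.

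Our objective is to find the optimal form of (1.3). Two regimes appear.

**One or two neurons.** The flows belong to an o-minimal structure, and counting parameters gives the right answer. The rate $\varepsilon^{-d}$ in (1.3) cannot be improved.

**Three or more neurons.** A constant control can wind the plane around a triangle any number of times. This removes the dependence on $\varepsilon$, even in topologies that see derivatives of the flow. Up to an absolute constant, the only remaining constraint is $p(L+1)\ge d$.

Universality at fixed size is known for feedforward networks with special activations [15, 19, 22] and for polynomial ODEs with auxiliary variables [4]. A related result iterates one ReLU network between affine input and output maps [23]. From this literature we take the idea of reading the digits of a weight with a periodic function. The new difficulty is that a flow in $\mathbb R^d$ has no spare coordinates and cannot discard intermediate results. Every auxiliary motion must be undone to first order, and for relative entropy it must be controlled on the whole space. Other borrowed ideas are credited where they are used.

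### 1.1. Roadmap

Section 2.1 treats maps and datasets, and Section 2.2 treats densities. Section 3 contains conclusions and open questions. The proofs are in Section 4.

### 1.2. Notation

- Throughout, $d\ge2$ and $T>0$ is arbitrary. The flow of (1.1) at time $T$ is $\Phi_T$.
- The coordinates of $\mathbf x$ are $x^{(i)}$, the Jacobian determinant of $\Psi$ is $J\Psi$, and $B_r$ is the open ball of radius $r$ about the origin. Products of maps are compositions.
- The measures with densities $\rho_0,\rho_*,\rho(T)$ are $\mu_0,\mu_*,\mu(T)$. We write $W_q$ for the Wasserstein-$q$ distance and $\mathrm{KL}(\rho\|\rho')=\int\rho\log(\rho/\rho')$.
- $C$ is an absolute constant, and $c_d,C_d>0$ depend only on $d$. They may change from line to line.

## 2. Main results

### 2.1. Simultaneous control

**Problem-Definition.** Given a set $V\subset\mathbb R^d$ and a map $\phi$, find one control that steers every $\mathbf x\in V$ to within $\varepsilon$ of $\phi(\mathbf x)$.

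When $V$ is open we also control the derivative, which determines the evolution of densities.

**Theorem 1.** *Let $\phi$ be an orientation-preserving $C^1$ diffeomorphism of $\mathbb R^d$, and let $V$ be bounded and open. There is $L<\infty$ such that, for every $\varepsilon>0$, some control with $p=3$ and at most $L$ switches has a flow that is $C^1$ on $V$ and satisfies*

$$\|\Phi_T-\phi\|_{C^1(V)}<\varepsilon .$$

*Furthermore, one can take:*

*(a) $L\le C_d$ if $\phi$ is triangular, meaning that $\phi^{(i)}$ depends only on $x^{(1)},\dots,x^{(i)}$ and $\partial_i\phi^{(i)}>0$;*

*(b) $L\le C_d(1+\Lambda)$ if $\phi$ is the time-one flow of a $C^1$ field $\mathbf v$ with $\int_0^1\|\nabla\mathbf v(t,\cdot)\|_\infty\,dt\le\Lambda$.*

*Remark 1.* Case (a) covers the Knothe–Rosenblatt diffeomorphisms used for conditional sampling in [10]. By (b) and mollification, a neural ODE of any width and depth with $\int_0^T\|W\|\|A\|\,dt\le\Lambda$ is a locally uniform limit of three-neuron flows with $C_d(1+\Lambda)$ switches.

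The main step is to approximate an arbitrary planar shear $(x,y)\mapsto(x,y+f(x))$ at bounded depth. We compress the domain into a thin tape and wind it around a triangle, so that many pieces of the tape lie along one side. A single small perturbation then acts on all these pieces, with amplitudes read from the digits of one weight. Unwinding the tape magnifies the perturbation into a prescribed spline.

For datasets, the same tool gives the following dichotomy.

**Proposition 2.** *Let $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^d$ be distinct. If $p\ge3$, the tuples $(\Phi_T(\mathbf x_n))_{n=1}^N$ attainable with $L+1\le C\lceil d/p\rceil$ are dense in $\mathbb R^{dN}$. If $p\le2$, those attainable with $\kappa<dN$ are nowhere dense.*

### 2.2. Transport control

**Problem-Definition.** Determine the least integer $m_q(d,p,\varepsilon)$ such that any two probability densities $\rho_0,\rho_*$ supported in $[0,1]^d$ admit a control of width $p$ and depth at most $m_q(d,p,\varepsilon)$ with $W_q(\mu(T),\mu_*)<\varepsilon$.

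The upper bound for $p\ge3$ holds in stronger topologies and without compact supports.

**Theorem 3.** *Let $p\ge3$ and $q\ge0$, and let $\rho_0,\rho_*$ be probability densities on $\mathbb R^d$ with finite moments of order $q$. For every $\varepsilon>0$ there is a control with*

$$L+1\le C\lceil d/p\rceil$$

*such that the solution of (1.2) satisfies*

$$\int_{\mathbb R^d}(1+|\mathbf x|)^q\,|\rho(T)-\rho_*|\,d\mathbf x<\varepsilon .$$

*If $\rho_0$ is Gaussian and $\mathrm{KL}(\rho_*\|\rho_0)<\infty$, the control can be chosen so that also $\mathrm{KL}(\rho_*\|\rho(T))<\varepsilon$.*

The case $q=0$ is total variation control between arbitrary densities. For $q\ge1$, the integral bounds $2^{1-q}W_q^q$ [21, Theorem 6.15]. We can now state the optimal trade-off.

**Theorem 4.** *Let $1\le q<\infty$ and $0<\varepsilon\le1/12$. Then*

$$\begin{aligned}c_d\,\varepsilon^{-d}&\le m_q(d,p,\varepsilon)\le C_d\,\varepsilon^{-d}&&\text{if }p\in\{1,2\},\\ \lceil d/p\rceil&\le m_q(d,p,\varepsilon)\le C\lceil d/p\rceil&&\text{if }p\ge3.\end{aligned}$$

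*The first lower bound already holds with the uniform density as target, which is the setting of [1]. The minimal complexity over all architectures lies between $d(2d+1)$ and $Cd^2$.*

*Remark 2.* The lower bound for $p\le2$ uses concentrated initial densities, but the threshold does not depend on them. For any fixed $\rho_0$, two neurons at fixed depth cannot approximate all densities on the cube with values in $[1/2,3/2]$, in any of the topologies above. This is proved at the end of Section 4.5.

*Remark 3.* Controls with bounded amplitude and at most $L$ switches generate a compact set of flows. The weights in Theorems 1 and 3 must therefore diverge as $\varepsilon\to0$, unless the target is reached exactly. The theorems concern the size of the architecture and make no claim about numerical stability.

## 3. Discussion

### 3.1. Conclusions

For the transport of densities, depth and width can be exchanged in the range $3\le p\le d$, where only their product matters. Additional width gains at most a constant factor. In contrast, no fixed depth compensates for the absence of the third neuron. Above this threshold, $\kappa$ is unrelated to the accuracy, so a lower bound that grows as $\varepsilon\to0$ must restrict the weights in some further way.

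### 3.2. Open questions

**1. Size of the controls.** What is the least amplitude that achieves error $\varepsilon$ at given $p\ge3$ and $L$? Our nested limits give no useful estimate.

**2. One architecture for all diffeomorphisms.** Can $L$ in Theorem 1 be bounded independently of $\phi$? We prove this for triangular maps and for bounded $\Lambda$.

**3. The constant.** The absolute constant in Theorem 3 is large, and we have not tried to reduce it. What is the smallest depth that works at some width independent of $\varepsilon$?

## 4. Proofs

### 4.1. Basic dynamics

A *layer* is the time-one flow of (1.1) with constant control. Rescaling $W$ absorbs the duration of each step. Hence the flows with at most $m-1$ switches form the set $\mathcal F_{p,m}$ of compositions of $m$ layers. Its elements are bi-Lipschitz. It is invariant under inversion and under conjugation by invertible affine maps.

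**Definition.** Let $U\subset\mathbb R^d$ be open and $\phi\in C^1(U;\mathbb R^d)$. The *limiting depth* $\ell_p(\phi)\in\mathbb N\cup\{\infty\}$ is the least $m$ such that, for every open $V\Subset U$, the map $\phi$ is a $C^1(V)$ limit of elements of $\mathcal F_{p,m}$ that are $C^1$ on $V$.

The definition and the chain rule give three rules.

- **(R1)** $\ell_p(\phi\psi)\le\ell_p(\phi)+\ell_p(\psi)$ whenever the composition is defined.
- **(R2)** Affine conjugation does not change $\ell_p$.
- **(R3)** If, on each $V\Subset U$, the map $\phi$ is a $C^1$ limit of maps $\phi_j:V\to\mathbb R^d$ with $\ell_p(\phi_j)\le m$, then $\ell_p(\phi)\le m$.

We use three motions.

**1. Affine motion.** Since $z=\sigma(z)-\sigma(-z)$, every map $\mathbf x\mapsto\mathbf x+\mathbf w(\mathbf a\cdot\mathbf x+b)$ with $\mathbf a\cdot\mathbf w>-1$ is a layer of width two. This includes translations, linear shears and increasing affine maps of one coordinate.

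**2. Exponentiation.** In time $2R$, the equation $\dot x=\sigma(1)+\sigma(x)$ sends $x\in(-2R,0)$ to $e^{x+2R}-1$. Thus, on compact subsets of their domains, $\exp$ and $\log$ applied to one coordinate are exact compositions of three layers.

**3. Winding.** In the $(s,h)$-plane put $(u_1,u_2,u_3)=(s,h,-1-s-h)$. Consider the three-neuron system

$$\dot u_i=\sigma(u_{i+1})-\sigma(u_{i+2}),\qquad i\in\mathbb Z/3\mathbb Z,$$

with flow $\Theta_t$. For $r>0$, the point $(-1-r,r,0)$ moves with $\dot s=r$, $\dot h=0$, and reaches $(0,r,-1-r)$ in time $1+1/r$. It then follows a quarter circle to $(r,0,-1-r)$ in time $\pi/2$. This is a cyclic shift of the starting point, so the orbit is periodic with period

$$3/r+\tau,\qquad\tau:=3+3\pi/2 .$$

These orbits fill the complement $\Omega$ of the triangle $\{u_1,u_2,u_3\le0\}$. Each meets the lines $u_i=0$ at isolated times. Dominated convergence in the variational equation therefore shows that $\Theta_t$ is a $C^1$ diffeomorphism of $\Omega$.

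Within the strip $-1<s<0$, an orbit consists of a horizontal segment $h=r$ and an oblique segment $h=-1-s-r$. Let $\Pi=(-1,0)\times(0,\infty)$. For $(s,h)\in\Pi$ and $n\in\mathbb Z$, subtracting $n$ periods gives

$$\Theta_t(s,h)=\big(s+(t-n\tau)h-3n,\;h\big)\quad\text{whenever the right side lies in }\Pi.\tag{4.1}$$

Every return to $\Pi$ has this form.

### 4.2. Shears of bounded depth

For $f\in C^1(\mathbb R)$, let $S_f(x,y)=(x,y+f(x))$ and $\ell(f)=\ell_3(S_f)$.

**Lemma 5.** *There is an absolute constant $C$ such that $\ell(f)\le C$ for every $f\in C^1(\mathbb R)$.*

*Proof.* By (R1), (R2) and exponentiation, for $\lambda\neq0$,

$$\ell(f+g)\le\ell(f)+\ell(g),\qquad\ell\big(\alpha f(\lambda\,\cdot+\mu)\big)\le\ell(f),\qquad\ell(f\circ\exp)\le\ell(f)+6.\tag{4.2}$$

By (R3), bounds on $\ell$ pass to $C^1_{\rm loc}$ limits.

**Step 1: One spline.** For $x>0$,

$$\sigma(x-1)^3=\sigma(x^3-1)-3\sigma(x^2-1)+3\sigma(x-1).$$

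The shear by a multiple of $\sigma(x^j-1)$ is a layer conjugated by $x\mapsto\exp(j\log x)$. Hence, on compact subsets of $\{x>0\}$, the shear by $\sigma(x-1)^3$ is an exact composition of at most $45$ layers. Substituting $1+x/R$ for $x$, with $R$ arbitrarily large, gives $\ell(\sigma^3)\le45$.

It follows that $\ell(\beta),\ell(c_*)\le C$ for

$$\beta(x)=\frac16\sum_{j=0}^4(-1)^j\binom4j\sigma(x+2-j)^3,\qquad c_*(x)=\frac16\sum_{j=0}^3(-1)^j\binom3j\sigma(x-j)^3 .$$

The function $c_*$ equals $0$ for $x\le0$ and $1$ for $x\ge3$. The function $\beta$ is the cubic B-spline. It is nonnegative, $C^2$ and supported in $[-2,2]$, and its integer translates sum to one.

**Step 2: Many translates at once.** Let $c\in C^1(\mathbb R)$ be bounded and vanish on some half-line $(-\infty,z_0]$. We claim that

$$\ell\Big(\sum_{n\in\mathbb Z}c(n)\,\beta'(24(\cdot-n))\Big)\le2\ell(c)+2\ell(\beta)+2.\tag{4.3}$$

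Fix $\eta>0$ with $\eta\|c\|_\infty\le1/8$, and let $\delta>0$ be small. Put $B(s)=\beta(8s+4)$, which is supported in $[-3/4,-1/4]$. Define

$$G(s,z)=(s+\eta c(z),z),\qquad S(s,z)=(s,z+\delta B(s)),\qquad M=G^{-1}SGS^{-1}.$$

Then $\ell_3(M)\le2\ell(c)+2\ell(\beta)$. With $z_1=z-\delta B(s)$, we have $M=\mathrm{id}+(\Delta_1,\Delta_2)$, where

$$\Delta_2=\delta\big[B(s+\eta c(z_1))-B(s)\big],\qquad\Delta_1=\eta\big[c(z_1)-c(z+\Delta_2)\big].$$

Thus $M$ fixes $(s,z)$ if $s\notin I:=[-7/8,-1/8]$ or if $z\le z_0$. As $\delta\to0$,

$$\Delta_1,\Delta_2\to0,\qquad\Delta_2/\delta\to B(s+\eta c(z))-B(s)\qquad\text{in }C^1_{\rm loc}.\tag{4.4}$$

We conjugate $M$ by the winding. Set

$$E(x,y)=(-\tfrac12+\delta y,\ \delta x),\qquad Z(s,h)=(s,\ h/\delta-s-\tfrac12),\qquad\Gamma=Z\,\Theta_{1/\delta}\,E .$$

The $n$-th branch of (4.1) gives the invertible affine map

$$\Gamma_n(x,y)=\big(s_n(x,y),\ 3n-\delta y+n\tau\delta x\big),\qquad s_n(x,y)=x-\tfrac12+\delta y-n(3+\tau\delta x).$$

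Its inverse is $x=s+z+\frac12$, $y=(3n-z)/\delta+n\tau x$. Therefore

$$\Gamma_n^{-1}M\Gamma_n(x,y)=\big(x+\Delta_1+\Delta_2,\ \ y-\Delta_2/\delta+n\tau(\Delta_1+\Delta_2)\big),\tag{4.5}$$

with $\Delta_1,\Delta_2$ evaluated at $\Gamma_n(x,y)$.

Fix $V\Subset\{x>0\}$, so that $E(V)\subset\Pi$ for small $\delta$. At each point of $V$, at most one $n$ satisfies $s_n\in I$, and then $|n|\le n_0$ for some $n_0$ depending only on $V$. We check that, for small $\delta$,

$$\Gamma^{-1}M\Gamma-\mathrm{id}=\sum_{|n|\le n_0}\big(\Gamma_n^{-1}M\Gamma_n-\mathrm{id}\big)\qquad\text{on }V.\tag{4.6}$$

- Suppose that $s_n(x,y)\in I$. Then $\Gamma(x,y)=\Gamma_n(x,y)$ by (4.1). By (4.4), the point $(x',y')$ in (4.5) satisfies $x'=x+o(1)>0$, $y'=O(1)$ and $s_n(x',y')\in(-1,0)$, uniformly on $V$. So (4.1) applies again and gives $\Gamma(x',y')=M\Gamma(x,y)$. The other terms of the sum vanish.
- Suppose that there is no such $n$. Then the sum vanishes. Either the first coordinate of $\Gamma(x,y)$ is outside $I$, or $\Theta_{1/\delta}E(x,y)$ lies on an oblique segment with $h\le-1/8$. In the latter case $z\le\frac12-\frac1{8\delta}\le z_0$. In both cases $M$ fixes $\Gamma(x,y)$.

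The two windings in $\Gamma^{-1}M\Gamma$ are thus evaluated only in $\Omega$, and $E$ and $Z$ enter only through conjugations. Hence $\ell_3(\Gamma^{-1}M\Gamma|_V)\le\ell_3(M)+2$.

As $\delta\to0$, the affine map $\Gamma_n$ tends to $(x,y)\mapsto(x-3n-\frac12,3n)$. By (4.4)–(4.6), $\Gamma^{-1}M\Gamma$ converges in $C^1(V)$ to the shear by

$$-\sum_n\Big[\beta\big(8(x-3n)+8\eta c(3n)\big)-\beta\big(8(x-3n)\big)\Big].$$

Divide this function by $-8\eta$ and let $\eta\to0$. Since $\beta\in C^2$, it converges in $C^1_{\rm loc}$ to $\sum_nc(3n)\beta'(8(x-3n))$. Replacing $c$ by $c(\cdot/3)$ and $x$ by $3x$ proves (4.3) on $\{x>0\}$. Applying this to the integer translates of $c$ proves it on the whole plane.

**Step 3: Arbitrary coefficients.** Apply (4.3) to $c_*(\cdot+j)$ and let $j\to\infty$. The $1$-periodic function

$$\omega(x)=\sum_{n\in\mathbb Z}\beta'(24(x-n))$$

then has $\ell(\omega)\le C$. It vanishes near $1/2$, and its range contains a neighbourhood of $0$.

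For an integer $\lambda\ge2$ and digits $k_0,\dots,k_N\in\{1,\dots,\lambda\}$, set

$$w=\sum_{n=0}^Nk_n\lambda^{-n-1},\qquad c(z)=\omega\big(\tfrac12+w\lambda^z\big).$$

This $c$ is bounded and vanishes near $-\infty$, and $\ell(c)\le\ell(\omega)+6$ by (4.2). Modulo one, $w\lambda^n$ is within $1/(\lambda-1)$ of $k_n/\lambda$. As $\lambda\to\infty$, the values $c(0),\dots,c(N)$ can therefore approach any prescribed values in the range of $\omega$.

On a compact set, only finitely many terms of (4.3) matter. After scaling and translation we obtain

$$\ell\Big(\sum_{n\in\mathbb Z}c_n\,\beta'(24(\cdot-n))\Big)\le C\qquad\text{for every real sequence }(c_n).\tag{4.7}$$

**Step 4: Conclusion.** Let $F$ be a primitive of $f$. The splines $F_h=\sum_jF(jh)\beta(\cdot/h-j)$ converge to $F$ in $C^2_{\rm loc}$ as $h\to0$. Sorting $j$ modulo $24$ writes $F_h'$ as a sum of $24$ affine reparametrizations of functions of the form (4.7). Thus $\ell(F_h')\le C$, and $\ell(f)\le C$ follows by (R3). ∎

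We now pass to $\mathbb R^d$ and use the width to work in parallel. Keeping a coordinate at a small scale so that it can serve as workspace is also a device used for coupling flows in [13].

**Lemma 6.** *Let $p\ge3$, let $g_1,\dots,g_d$ be smooth increasing diffeomorphisms of $\mathbb R$, and let $f_2,\dots,f_d$ be smooth. Each of the following maps has $\ell_p\le C\lceil d/p\rceil$:*

*(i) $x^{(i)}\mapsto g_i(x^{(i)})$ for all $i$;*

*(ii) $x^{(1)}\mapsto x^{(1)}+\sum_{i\ge2}f_i(x^{(i)})$, with the other coordinates fixed;*

*(iii) $x^{(i)}\mapsto x^{(i)}+f_i(x^{(1)})$ for all $i\ge2$, with $x^{(1)}$ fixed.*

*Proof.* We start in the plane. For $y>-R$,

$$e^{f(x)}y=\exp\big(\log(y+R)+f(x)\big)-Re^{f(x)}.$$

Lemma 5 therefore gives

$$\ell_3\big((x,y)\mapsto(x,e^{f(x)}y)\big)\le C\qquad\text{for all }f\in C^1(\mathbb R).\tag{4.8}$$

Given a smooth increasing diffeomorphism $g$, put $v=g(x)+\delta g'(x)y$ and consider

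$$(x,y)\mapsto(x,v)\mapsto\big(x-g^{-1}(v),\,v\big)\mapsto\Big(v,\ \frac{g^{-1}(v)-x}{\delta}\Big).$$

The first two maps have $\ell_3\le C$ by (4.8) and Lemma 5. The third is a quarter turn, which is a product of three linear shears, followed by a dilation. As $\delta\to0$, the composition tends to $(g(x),y)$ in $C^1_{\rm loc}$. Hence this map has $\ell_3\le C$.

Let $r=\min\{\lfloor p/3\rfloor,\lfloor d/2\rfloor\}$. Planar three-neuron layers acting on $r$ disjoint pairs of coordinates form one layer of width $p$. We can thus treat $r$ coordinates at a time, and $\lceil d/r\rceil\le5\lceil d/p\rceil$ rounds prove (i).

For (ii) and (iii) we may assume that the $f_i$ have compact support. For small $\delta$, let $P$ be the map (i) with $g_1=\mathrm{id}$ and $g_i=\mathrm{id}+\delta f_i$ for $i\ge2$.

If $H$ is the linear shear $x^{(1)}\mapsto x^{(1)}+\delta^{-1}\sum_{i\ge2}x^{(i)}$, then $H^{-1}P^{-1}HP$ is the map (ii).

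If $H$ is instead the linear map $x^{(i)}\mapsto x^{(1)}+\delta x^{(i)}$, $i\ge2$, then $H^{-1}PH$ sends $x^{(i)}$ to $x^{(i)}+f_i(x^{(1)}+\delta x^{(i)})$. This tends to (iii) in $C^1_{\rm loc}$. ∎

### 4.3. Proof of Theorem 1

Write $\mathbf x=(\mathbf x',y)\in\mathbb R^{d-1}\times\mathbb R$. A *fibre map* is a $C^1$ map $G(\mathbf x',y)=(\mathbf x',g(\mathbf x',y))$ with $\partial_yg>0$. We first show that every fibre map has $\ell_3\le C_d$.

For $h>0$ and $j\in\mathbb Z^{d-1}$, let $\beta_j(\mathbf x')=\prod_{i<d}\beta(x^{(i)}/h-j_i)$. Its support lies in the interior of the closed cube $Q_j$ with centre $hj$ and side $9h/2$. For each of the $5^{d-1}$ residue classes $\nu$ modulo $5$, the cubes $Q_j$ with $j\in\nu$ are disjoint. The functions $\chi_\nu=\sum_{j\in\nu}\beta_j$ sum to one, and each is a product of bounded functions of one variable. We work on bounded sets, so only finitely many cubes matter.

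**Step 1: Shears in several variables.** Let $S_f(\mathbf x',y)=(\mathbf x',y+f(\mathbf x'))$ with $f\in C^1(\mathbb R^{d-1})$. Since $\sum_jf(hj)\beta_j\to f$ in $C^1_{\rm loc}$, it suffices to treat the sum over one class $\nu$.

Choose $a(\mathbf x')=x^{(1)}+\sum_{1<i<d}f_i(x^{(i)})$ so that the intervals $a(Q_j)$, $j\in\nu$, are disjoint. For this, take each $f_i$ constant on the projection of each cube, with widely spaced values. Choose a smooth $\gamma$ equal to $f(hj)$ on $a(Q_j)$. On the bounded set under consideration,

$$\sum_{j\in\nu}f(hj)\beta_j=(\gamma\circ a)\,\chi_\nu .$$

The shear by $\gamma\circ a$ is a planar shear conjugated by a map of type (ii) in Lemma 6. Conjugation by (4.8) multiplies a shear function by any positive $C^1$ function of one coordinate of $\mathbf x'$. Each factor of $\chi_\nu$ is a difference of two such functions. Hence $\ell_3(S_f)\le C_d$.

**Step 2: Fibre maps.** By (R3), we may take $g$ smooth and restrict $\mathbf x'$ to a neighbourhood of a compact set $X$. We modify $g$ outside the region of interest so that $g=y$ for $|y|\ge R$. To do so, first interpolate $\partial_yg$ with $1$ for large $|y|$, which makes $g-y$ bounded. Then multiply $g-y$ by a slowly varying cutoff. On $X\times(-R,R)$ we now have

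$$G=G\,S_{2R}\,G^{-1}S_{-2R}=\Big(\prod_\nu G\,S_{2R\chi_\nu}\,G^{-1}\Big)S_{-2R}.\tag{4.9}$$

The factor with index $\nu$ depends on $G$ only over the disjoint cubes $Q_j$, $j\in\nu$. There we replace $G$ by a first-order model.

For $\mathbf z$ near $X$ and $i<d$, put $Y_i=\partial_ig(\mathbf z,\cdot)/\partial_yg(\mathbf z,\cdot)$. Fix $\alpha>\sup_{\mathbf z,i}\|Y_i\|_\infty$ and define

$$l_i(y)=\int_0^y\frac{ds}{Y_i(s)+\alpha},\qquad\varphi_{i,t}(y)=l_i^{-1}\big(l_i(y-\alpha t)+t\big)=y+tY_i(y)+O(t^2),$$

$$\hat g(\mathbf z,\boldsymbol\xi,\cdot)=g(\mathbf z,\cdot)\circ\varphi_{1,\xi^{(1)}}\circ\dots\circ\varphi_{d-1,\xi^{(d-1)}} .$$

The function $\hat g$ is smooth, and it equals $y$ when $|y|\ge R+1$ and $\boldsymbol\xi$ is small. The difference $\hat g(\mathbf z,\boldsymbol\xi,y)-g(\mathbf z+\boldsymbol\xi,y)$ vanishes at $\boldsymbol\xi=0$, together with its first derivatives in $\boldsymbol\xi$.

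We claim that there is a fibre diffeomorphism $G_\nu$ with $\ell_3(G_\nu^{\pm1})\le C_d$ whose last component is $\hat g(hj,\mathbf x'-hj,y)$ on $Q_j\times[-4R-1,4R+1]$, for all relevant $j\in\nu$. Indeed, the model is a composition of $O(d)$ operations of two kinds.

- A translation of $y$ by a function that is affine on each $Q_j$. It extends to a shear, and Step 1 applies.
- An increasing diffeomorphism $y\mapsto\gamma_j(y)$ that depends only on $j$ and is needed on a bounded interval. Choose widely spaced numbers $t_j$, and a smooth $f$ equal to $t_j$ on $Q_j$. A single increasing diffeomorphism $\gamma$ then satisfies $\gamma(y+t_j)=\gamma_j(y)+t_j$ on that interval for all $j$. Conjugate $y\mapsto\gamma(y)$ by $S_f$ and use Lemma 6(i).

This proves the claim. Replace $G$ by $G_\nu$ in the factor of (4.9) with index $\nu$. The resulting product has $\ell_3\le C_d$.

To estimate the error, use the variables $(\mathbf x'/h,y)$. In these variables, the first and second derivatives of $G^{\pm1}$ and $S_{2R\chi_\nu}$ are bounded uniformly in $h$. Over the cubes of class $\nu$, we have $G_\nu^{\pm1}-G^{\pm1}=O(h^2)$ in $C^1$. Off these cubes, both versions of the factor are the identity. The product therefore changes by $O(h^2)$ in $C^1$, which is $O(h)$ in the original variables. By (R3), $\ell_3(G)\le C_d$.

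**Step 3: Factorization.** We use the standard reduction to maps that change one coordinate, as in [12]. By (R2), Step 2 applies in every coordinate direction. A triangular map is a product of $d$ fibre maps, which proves (a).

Suppose next that $\|\nabla\phi-\mathrm{Id}\|_\infty\le1/2$. The maps

$$\phi_i=(\phi^{(1)},\dots,\phi^{(i)},x^{(i+1)},\dots,x^{(d)})$$

satisfy the same bound, so they are orientation-preserving diffeomorphisms. Each $\phi_i\phi_{i-1}^{-1}$ is a fibre map in direction $i$. Hence $\ell_3(\phi)\le C_d$.

For (b), split $[0,1]$ into at most $1+3\Lambda$ intervals on each of which $\int\|\nabla\mathbf v\|_\infty\le1/3$. Since $e^{1/3}-1<1/2$, Grönwall's inequality reduces each piece to the preceding case.

A general $\phi$ is joined to its affine part by $\phi(0)+(\phi(t\mathbf x)-\phi(0))/t$, and then to the identity through affine maps. This path of diffeomorphisms is continuous in $C^1_{\rm loc}$. For a fine subdivision, its increments are $C^1$-close to the identity on a large ball containing all intermediate images of $V$. After a cutoff, each increment satisfies the bound $1/2$. The subdivision depends only on $\phi$ and $V$. ∎

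### 4.4. Proof of Theorem 3

We construct the inverse flow $\Psi=\Phi_T^{-1}$, for which the terminal density is

$$\rho^\Psi=(\rho_0\circ\Psi)\,J\Psi .$$

We use the same notation for piecewise affine bijections. Let $\|f\|_{(q)}=\int(1+|\mathbf x|)^q|f|$ and $\mathcal E(\Psi)=\|\rho^\Psi-\rho_*\|_{(q)}$. In the Gaussian case, we add $\mathrm{KL}(\rho_*\|\rho^\Psi)$ to $\mathcal E$. In that case the Donsker–Varadhan inequality shows that $\rho_*$ has finite second moment, and hence $\rho_*\log\rho_*\in L^1$.

Write $\Psi_j\rightsquigarrow\Psi$ if $\Psi_j\to\Psi$ and $J\Psi_j\to J\Psi$ almost everywhere, and

$$\sup_j\big(\|\Psi_j-\mathrm{id}\|_\infty+\|\log J\Psi_j\|_\infty\big)<\infty .$$

Then

$$\Psi_j\rightsquigarrow\Psi\quad\Longrightarrow\quad\mathcal E(\Psi_j)\to\mathcal E(\Psi).\tag{4.10}$$

Indeed, the operators $f\mapsto(f\circ\Psi_j)J\Psi_j$ are uniformly bounded for $\|\cdot\|_{(q)}$, and they converge on $C_c(\mathbb R^d)$ by dominated convergence. For the entropy term, $|\log\rho^{\Psi_j}|$ is dominated by a multiple of $1+|\mathbf x|^2$.

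Limiting depth gives information only on compact sets. The next lemma, proved at the end of this subsection, supplies the global control.

**Lemma 7.** *Let $p\ge3$, and let $\psi$ be a $C^1$ diffeomorphism of $\mathbb R^d$ that is the identity on a half-space. Assume that $\psi-\mathrm{id}$ and $\log J\psi$ are bounded and that $\ell_p(\psi)\le m$. Then there are compositions $\Psi_r$ of at most $2m+C\lceil d/p\rceil$ layers with $\Psi_r\rightsquigarrow\psi$.*

**Step 1: Unfolding a cube.** As in [10, Proposition 2.3], we line up cells and change their volumes by a map of one variable. Here all cells are lined up at once.

Divide a cube $Q$ into $n^d$ equal cells, and use coordinates in which $Q=[0,n)^d$. For $t\in[0,n^d)$, write $\lfloor t\rfloor=\sum_{i=1}^dn^{i-1}e_i(t)$ in base $n$. Put $e_i=0$ elsewhere. Define

$$U(\mathbf x)=\big(t,\ x^{(2)}-e_2(t),\dots,x^{(d)}-e_d(t)\big),\qquad t=x^{(1)}+\sum_{i\ge2}n^{i-1}\lfloor x^{(i)}\rfloor .$$

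This volume-preserving bijection of $\mathbb R^d$ translates the cells of $Q$ onto the unit cubes of $[0,n^d)\times[0,1)^{d-1}$.

Let $g$ be an increasing piecewise linear homeomorphism of $\mathbb R$, equal to the identity outside $[0,n^d]$. Set

$$\psi=U^{-1}\circ(g\times\mathrm{id})\circ U .\tag{4.11}$$

Then $\psi(Q)=Q$ and $J\psi=g'(t)$.

On all of $\mathbb R^d$, the map $\psi$ changes each coordinate by at most the side of $Q$. To see this, we may assume $t\in[0,n^d)$. For $i\ge2$ the change is $e_i(g(t))-e_i(t)$. For $i=1$, substitution gives $(g(t)\bmod n)-(t\bmod n)$.

**Step 2: Estimates.** Take $Q=[-R,R)^d$ in the original coordinates, and let $\mathbb E_n$ denote averaging over its cells. Put $\vartheta=e^{-\gamma R^2}$ with $\gamma>0$ fixed. In the Gaussian case, take $\gamma$ so large that $\vartheta/\inf_Q\rho_0\to0$ as $R\to\infty$. For $i\in\{0,*\}$, define on $Q$

$$\tilde\rho_i=\frac{\mathbb E_n\rho_i+\vartheta}{Z_i},\qquad Z_i=\int_Q(\rho_i+\vartheta).$$

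After unfolding, these are positive step functions $r_0(t),r_*(t)$ with equal integrals. Choose $g$ with $r_0(g)g'=r_*$. Then

$$(\tilde\rho_0\circ\psi)J\psi=\tilde\rho_*\ \text{ on }Q,\qquad J\psi\ge\frac{\min\tilde\rho_*}{\max\tilde\rho_0}\ \text{ on }\mathbb R^d .\tag{4.12}$$

We claim that $\lim_{R\to\infty}\limsup_{n\to\infty}\mathcal E(\psi)=0$.

By (4.12), $\|\rho^\psi-\rho_*\|_{L^1(Q)}\le\sum_i\|\rho_i-\tilde\rho_i\|_{L^1(Q)}$. Moreover,

$$\limsup_{n\to\infty}\|\rho_i-\tilde\rho_i\|_{L^1(Q)}\le2\vartheta|Q|+\mu_i(Q^c)=o(R^{-q}).$$

On $Q^c$, Step 1 gives $|\psi^{\pm1}(\mathbf x)|\le(1+2\sqrt d)|\mathbf x|$. Therefore

$$\int_{Q^c}(1+|\mathbf x|)^q(\rho^\psi+\rho_*)\le(1+2\sqrt d)^q\int_{Q^c}(1+|\mathbf x|)^q(\rho_0+\rho_*)\longrightarrow0 .$$

This settles the weighted norm.

For the entropy, (4.12) gives

$$\int_Q\rho_*\log\frac{\rho_*}{\rho^\psi}\le\int_Q\big(\rho_*\log\rho_*-\mathbb E_n\rho_*\log\mathbb E_n\rho_*\big)+\mu_*(Q)\log\Big(Z_*\sup_Q\frac{\tilde\rho_0}{\rho_0}\Big).$$

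As $n\to\infty$, the first term has nonpositive upper limit by Fatou's lemma, since $\mathbb E_n\rho_*\to\rho_*$ almost everywhere and $s\log s\ge-1/e$. The argument of the last logarithm tends to $Z_*(1+\vartheta/\inf_Q\rho_0)/Z_0$, which tends to $1$ as $R\to\infty$.

On $Q^c$, Step 1 and (4.12) give $-\log\rho^\psi\le K|\mathbf x|^2$, with $K$ independent of $n$ and of large $R$. The contribution of $Q^c$ is thus at most $\int_{Q^c}\rho_*(|\log\rho_*|+K|\mathbf x|^2)$, which tends to zero. This proves the claim.

**Step 3: Control.** Fix $R$ and $n$ with $\mathcal E(\psi)<\varepsilon$. In (4.11), mollify the floor function, the $e_i$ and $g$ with an even kernel supported in $[-\eta,\eta]$, where $\eta\le1$. This gives smooth diffeomorphisms $U_\eta$ and $\psi_\eta=U_\eta^{-1}(g_\eta\times\mathrm{id})U_\eta$. The map $U_\eta$ is a product of two maps of types (ii) and (iii). Lemma 6 yields

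$$\ell_p(\psi_\eta)\le C\lceil d/p\rceil .$$

Uniformly in $\eta$, the map $U_\eta$ is at bounded distance from a fixed invertible linear map, and $g_\eta-\mathrm{id}$ and $\log g_\eta'$ are bounded. Hence $\psi_\eta-\mathrm{id}$ and $\log J\psi_\eta$ are uniformly bounded. For almost every $\mathbf x$, the computation of $\psi(\mathbf x)$ meets no jump or kink, so $\psi_\eta=\psi$ near $\mathbf x$ for small $\eta$. Thus $\psi_\eta\rightsquigarrow\psi$, and by (4.10) we can fix $\eta$ with $\mathcal E(\psi_\eta)<\varepsilon$.

Since $g_\eta(t)=t$ for $t\le-1$, the map $\psi_\eta$ is the identity on a half-space. Lemma 7 and (4.10) give a composition $\Psi$ of at most $C\lceil d/p\rceil$ layers with $\mathcal E(\Psi)<\varepsilon$. Take $\Phi_T=\Psi^{-1}$. ∎

*Proof of Lemma 7.* We use a commutator with a displacement, a classical device for groups of diffeomorphisms (see [5]). First we build a nontrivial flow with compact support.

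Put $N(\mathbf x)=\sum_{i\ge2}|x^{(i)}|$, and consider the shears

$$H:\ x^{(1)}\mapsto x^{(1)}+N(\mathbf x),\qquad P:\ x^{(2)}\mapsto x^{(2)}+\sigma(1-|x^{(1)}|).$$

The first is a product of at most $2\lceil d/p\rceil$ layers. The second is one layer, since a hat function is a combination of three ReLUs.

The maps $P_\pm=H^{\mp1}PH^{\pm1}$ move exactly the points of $\Omega_\pm=\{|x^{(1)}\pm N(\mathbf x)|<1\}$, each by at most $\sqrt2$. The points within a given distance of both $\Omega_+$ and $\Omega_-$ form a bounded set. Hence $\Xi=P_+P_-P_+^{-1}P_-^{-1}$ has compact support. It is not the identity, because $P_+$ sends $0\in\Omega_-$ to $(-1,1,0,\dots,0)\notin\Omega_-$. It is also bi-Lipschitz and preserves volume.

Suppose that $\psi=\mathrm{id}$ on $\{\boldsymbol\nu\cdot\mathbf x>c\}$. Conjugating $\Xi$ by a similarity, we arrange that its support lies in $B_{1/2}$ and that $\boldsymbol\nu\cdot\Xi^{-1}(0)>0$. For large integers $r$, let $\Xi_r=r\,\Xi(\cdot/r)$. Choose $F_r\in\mathcal F_{p,m}$ with

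$$|F_r-\psi|+|\log JF_r-\log J\psi|\le1/r\quad\text{on }\overline{B_r},$$

and set $\Psi_r=F_r\,\Xi_r\,F_r^{-1}\,\Xi_r^{-1}$.

Let $K=\|\psi-\mathrm{id}\|_\infty+1$ and $r>2K$. For $\mathbf u\in B_{r/2}$, the map $\mathbf v\mapsto\mathbf u+\mathbf v-F_r(\mathbf v)$ sends $\overline{B_r}$ into $B_r$. By Brouwer's theorem, $F_r(B_r)\supset B_{r/2}$.

Given $\mathbf x$, put $\mathbf u=\Xi_r^{-1}\mathbf x$ and $\mathbf v=F_r^{-1}\mathbf u$. If $\mathbf v\notin B_r$, then $\mathbf u\notin B_{r/2}$, and so $\Psi_r(\mathbf x)=\mathbf u=\mathbf x$. If $\mathbf v\in B_r$, then

$$|\Psi_r(\mathbf x)-\mathbf x|=|F_r\Xi_r\mathbf v-\Xi_rF_r\mathbf v|\le(1+\operatorname{Lip}\Xi)K,\qquad J\Psi_r(\mathbf x)=\frac{JF_r(\Xi_r\mathbf v)}{JF_r(\mathbf v)}\ \text{ a.e.}$$

These are the required uniform bounds.

Finally, fix $\mathbf x$ and let $r\to\infty$. Then $\mathbf u=r\,\Xi^{-1}(0)+O(1)$ lies in $B_{r/2}$, and $|\mathbf v-\mathbf u|\le K$. So $\mathbf v$ eventually lies in the half-space where $\psi=\mathrm{id}$. It follows that $|\mathbf v-\mathbf u|\le1/r$, that $JF_r(\mathbf v)\to1$, and that $\Xi_r\mathbf v\to\mathbf x$. Hence $\Psi_r\rightsquigarrow\psi$. ∎

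### 4.5. Proof of Theorem 4

Below, *definable* refers to $\mathbb R_{\rm an,exp}$, the real field with the exponential and the restricted analytic functions. This structure is o-minimal [8]. We use two consequences [7, Chapter 4]: definable maps do not increase dimension, and a definable subset of $\mathbb R^k$ of dimension less than $k$ is nowhere dense. The next lemma is proved after the theorem.

**Lemma 8.** *Let $p\le2$, and let $\Phi_\theta\in\mathcal F_{p,m}$ be the flow whose layers have parameters $\theta\in\mathbb R^\kappa$. Then $(\theta,\mathbf x)\mapsto\Phi_\theta(\mathbf x)$ is definable.*

Since $W_q\ge W_1$, it suffices to prove the lower bounds for $q=1$.

**Step 1: Lower bound for $p\le2$.** The dimension count is in the spirit of Sontag's bound for shattering [20]. Fix the depth $m$ and put

$$\kappa=mp(2d+1),\qquad N=4(d+1)\kappa,\qquad n=\lceil(2N)^{1/d}\rceil .$$

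Let $\mathcal H$ be the union of the hyperplanes $x^{(i)}=j/n$, with $1\le i\le d$ and $0\le j\le n$. Consider

$$\Sigma=\big\{(\Phi_\theta^{-1}(\mathbf y_0),\dots,\Phi_\theta^{-1}(\mathbf y_\kappa)):\ \theta\in\mathbb R^\kappa,\ \mathbf y_0,\dots,\mathbf y_\kappa\in\mathcal H\big\}.$$

By Lemma 8, this set is definable and has dimension at most $\kappa+(d-1)(\kappa+1)<d(\kappa+1)$. It is therefore nowhere dense.

Choose distinct points $\mathbf z_1,\dots,\mathbf z_N\in(0,1)^d$ such that no tuple of $\kappa+1$ distinct ones lies in $\overline\Sigma$. Surround them by sufficiently small disjoint balls. Then, *for every* $\theta$, at most $\kappa$ of these balls have an image under $\Phi_\theta$ that meets $\mathcal H$. Let $\rho_0$ give mass $1/N$ to each ball, and let $\rho_*$ be uniform on $[0,1]^d$.

Fix $\theta$. Each image that avoids $\mathcal H$ is connected, so it lies in a single cell of the grid or outside the cube. At least $n^d-N\ge n^d/2$ cells contain no such image. Let $f=\operatorname{dist}(\cdot,\mathcal H)$ on these cells and $f=0$ elsewhere.

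The function $f$ is $1$-Lipschitz and bounded by $1/(2n)$. Its mean on each of these cells is $1/(2(d+1)n)$. Hence

$$W_1(\mu(T),\mu_*)\ge\int f\,d\mu_*-\int f\,d\mu(T)\ge\frac1{4(d+1)n}-\frac\kappa N\cdot\frac1{2n}=\frac1{8(d+1)n}\ge c_d\,m^{-1/d}.$$

An error below $\varepsilon$ thus requires $m\ge c_d\varepsilon^{-d}$.

**Step 2: Upper bound for $p=1$.** Divide the unit cube into $n^d$ cells, with $n=\lceil2\sqrt d/\varepsilon\rceil$. After an arbitrarily small perturbation, $\mu_*$ gives positive mass to every cell.

Use the coordinates and the map $U$ of Section 4.4. The first marginal of $U_\#\mu_0$ has no atoms. We can therefore choose $0=t_0<\dots<t_{n^d}=n^d$ so that its mass on $[t_j,t_{j+1})$ equals the $\mu_*$-mass of the $j$-th cell. Let $g$ be piecewise linear with $g(t_j)=j$, and define $\psi$ by (4.11). Then $\psi_\#\mu_0$ and $\mu_*$ give the same mass to every cell. In the original coordinates,

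$$W_q(\psi_\#\mu_0,\mu_*)\le\sqrt d/n\le\varepsilon/2 .$$

The map $g\times\mathrm{id}$ is a product of $n^d+1$ one-neuron layers, each dilating a half-space. The step functions used by $U^{\pm1}$ on the relevant sets have at most $C_dn^d$ jumps. Replace each jump by a steep ramp, which costs two one-neuron shears. The resulting flows have depth at most $C_dn^d$. They converge to $\psi$ boundedly and almost everywhere on the cube, so their pushforwards of $\mu_0$ converge in $W_q$. This proves the upper bound for $p=1$, and hence for $p=2$.

**Step 3: The bounds in terms of $d/p$.** For $p\ge3$, the upper bound follows from Theorem 3.

For any $p$, if $p(L+1)<d$, some unit vector $\mathbf u$ is orthogonal to all the $\mathbf w_i(t)$. The flow then preserves $\mathbf u\cdot\mathbf x$. Let $\mu_0$ be uniform on the unit cube, with centre $\mathbf c$, and let $\mu_*$ be uniform on the concentric cube of side $1/2$.

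Under $\mu_0$, the variable $Y=\mathbf u\cdot(\mathbf x-\mathbf c)$ satisfies $\mathbb EY^2=1/12$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$. Hölder's inequality gives $\mathbb E|Y|\ge1/6$. Testing against $|\mathbf u\cdot(\mathbf x-\mathbf c)|$ yields

$$W_1(\mu(T),\mu_*)\ge\tfrac12\mathbb E|Y|\ge\tfrac1{12}.$$

Thus $p(L+1)\ge d$ is necessary, and so is $\kappa\ge d(2d+1)$. Taking $p=3$ achieves $\kappa\le Cd^2$. ∎

*Proof of Lemma 8.* It suffices to treat one layer with $p=2$. The vector $\mathbf u=A\mathbf x+\mathbf b\in\mathbb R^2$ solves $\dot{\mathbf u}=AW\boldsymbol\sigma(\mathbf u)$. If $\mathbf u(0)=0$, then $\mathbf x$ is constant, so assume otherwise.

The field is positively homogeneous and vanishes on the negative quadrant. The polar angle of $\mathbf u$ therefore solves an autonomous Lipschitz equation whose right side vanishes on that quadrant. The angle is either constant, or strictly monotone within the other three quadrants. Hence $[0,1]$ splits into at most three intervals, on each of which $\mathbf u$ stays in one closed quadrant.

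On such an interval, $\boldsymbol\sigma(\mathbf u)=D\mathbf u$ for a diagonal matrix $D$ with entries in $\{0,1\}$. With $M=AWD$,

$$\mathbf u(t_0+t)=e^{tM}\mathbf u(t_0),\qquad\mathbf x(t_0+t)=\mathbf x(t_0)+tWD\int_0^1e^{stM}\,ds\ \mathbf u(t_0).\tag{4.13}$$

If $M$ has eigenvalues $\alpha\pm i\zeta$ with $\zeta>0$, then $e^{\pi M/\zeta}$ is a negative multiple of the identity. The interval is then shorter than $\pi/\zeta$. So (4.13) is needed only when the eigenvalues of $tM$ have imaginary part in $[-\pi,\pi]$.

On this set of matrices, Sylvester's formula expresses both matrix functions in (4.13) through semialgebraic operations, the real exponential, and sine and cosine restricted to $[-\pi,\pi]$. They are thus definable.

Finally, the layer sends $\mathbf x$ to $\mathbf y$ if and only if there are three durations summing to one and three quadrants such that the corresponding arcs (4.13) obey this restriction, stay in their quadrants, and lead from $\mathbf x$ to $\mathbf y$. This is a first-order condition. ∎

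*Proof of Remark 2.* Fix $\rho_0$ and the depth, and let $\mathsf P$ be the nearest-point projection onto $[0,1]^d$. By Lemma 8, the subgraphs of the coordinates of $\mathsf P\Phi_\theta$ form a definable family, which has finite VC dimension [7, Chapter 5]. Their covering numbers in $L^1(\mu_0)$ are therefore polynomial in $1/\varepsilon$ [11]. The same holds for the $W_1$-closure of $\{(\mathsf P\Phi_\theta)_\#\mu_0\}$, which contains every approximable target on the cube. But the densities with values in $[1/2,3/2]$ contain convex sets of every finite dimension, so their covering numbers are not polynomially bounded. ∎

### 4.6. Proof of Proposition 2

Let $p\ge3$. By density we may take distinct targets $\mathbf y_n$. We follow the two stages of [1, Theorem 1]. After a linear change of coordinates, the numbers $x_n^{(1)}$ are distinct, and so are the $y_n^{(2)}$. One map of type (iii) in Lemma 6 sets the coordinates $2,\dots,d$ of all points to their target values. One map of type (ii), depending only on $x^{(2)}$, then sets the first coordinate. Their product has $\ell_p\le C\lceil d/p\rceil$.

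If $p\le2$, Lemma 8 shows that the attainable tuples form a definable set of dimension at most $\kappa$. It is nowhere dense when $\kappa<dN$. ∎
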